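\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}

\title{Depth-Preserving Tree/Endofunction Bijections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A doubly rooted tree on $n$ vertices becomes a mapping when its edges are directed toward the second root and that root is sent to the first. Joyal's bijection between mappings and doubly rooted trees then preserves the in-degree of every vertex. We ask for which $r$ a bijection can preserve, up to isomorphism, the depth $r$ tree of iterated preimages of every vertex. If $r/\sqrt{\log n}\to a$, the largest proportion of mappings for which this is possible tends to $e^{-\lambda(ha^{2})}$. Here $h\approx1.0523$, and $\lambda$ is defined in terms of Brownian motion. The limit can be attained while changing asymptotically as few edges of these mappings as the R\'enyi-Joyal bijection does. Consequently, the counts of all depth $r$ patterns in a uniformly random mapping and in a uniformly random doubly rooted tree are close in total variation if and only if $r=o(\sqrt{\log n})$.
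\end{abstract}
\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $[n]=\{1,\ldots,n\}$ and let $f\colon[n]\to[n]$ be a mapping with $c(f)$ cycles. The \textbf{preimage tree} $t_{r}(f,v)$ of a vertex $v$ is an unlabelled rooted tree, defined recursively. The tree $t_{0}(f,v)$ is a single vertex, and $t_{r+1}(f,v)$ is a root with one branch $t_{r}(f,u)$ for each $u\in f^{-1}(v)$. So, level $j$ of this tree is a copy of $f^{-j}(v)$. We call $f$ and $g$ \textbf{$r$-similar} if
$$t_{r}(f,v)=t_{r}(g,v),\qquad\forall\,v\in[n].$$

We always regard a doubly rooted tree $(T,x_{1},x_{2})$ on $[n]$ as a mapping, by directing all edges toward $x_{2}$ and sending $x_{2}$ to $x_{1}$. This identifies doubly rooted trees with connected mappings that have a distinguished cyclic vertex. Joyal's bijection sends every mapping to a $1$-similar doubly rooted tree, since $1$-similar mappings are those with the same in-degrees. How large can $r$ be, if some bijection is to send most mappings to $r$-similar trees?

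The answer is of order $\sqrt{\log n}$, for the following reason. Two vertices with the same preimage tree can exchange their images unnoticed, and such an exchange can splice a cycle into another component. The preimage tree of a cyclic vertex has on the order of $r^{2}$ vertices. Once $r^{2}$ is comparable to $\log n$, a cycle can consist entirely of vertices whose preimage trees occur nowhere else, and such a cycle cannot be removed. We show that this is asymptotically the only obstruction, and we compute its probability.

\subsection{History of Structure-Preserving Bijections}

Joyal's bijection \cite{joyal} rearranges the cyclic vertices of $f$ into a path. Heilman \cite{heilman} studies the R\'enyi-Joyal bijection, which does so by redirecting one edge of each cycle, and he uses it to transfer concentration inequalities from mappings to trees. Typically about $\frac12\log n$ edges change. Nevertheless, the statistic in his application, the number of vertices with no neighbor in a given independent set, changes by at most one. This cancellation suggested our question. The R\'enyi-Joyal bijection does not answer it: it preserves depth $2$ only if all of the redirected vertices have the same in-degree.

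Other variants of Joyal's bijection preserve edge weights \cite{ER}, ascending runs \cite{LP}, or the vertical profile of an embedded tree \cite{BC}. Aldous, Miermont and Pitman \cite{AMP} use the bijection to compare scaling limits. We are not aware of a bijection shown to produce $2$-similar trees for most mappings.

\subsection{Neighborhoods in Random Trees}

Uniformly random trees and mappings have the same local weak limit. M\'esz\'aros and Peled \cite[Theorem 2]{MP} prove a quantitative version for general host graphs. For fixed $r$ and nearly regular graphs of large degree, their coupling preserves the $r$-neighborhoods of all but a small fraction of the vertices. Bounds that come from counting changed edges, as in \cite{heilman,MP}, leave exceptional vertices near each changed edge. We treat only the complete graph, but we allow no exceptional vertex, and we let $r$ grow.

Exchanges at repeated neighborhoods are a familiar obstruction to reconstructing strings \cite{ukkonen} and graphs \cite{MR} from local data. There one asks whether the data determine the object, and for sparse Erd\H{o}s-R\'enyi graphs the threshold radius has order $\log n$ \cite{DJM}. For a bijection, the existence of an exchange is not enough, since the resulting trees must also be evenly distributed.

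\subsection{Our Contribution}

For a finite unlabelled rooted tree $\sigma$, let $N_{\sigma}$ be a Poisson random variable with mean $e^{-|\sigma|}/|\Aut\sigma|$. Define
\begin{equation}\label{hdef}
h=1+\sum_{\sigma}\E\log(N_{\sigma}!)\approx1.0523.
\end{equation}
The number $h-1$ is the exponential growth rate of the number of automorphisms of a random labelled tree \cite{ISZ,OW}.

Let $B$ be a standard Brownian motion. Let $L$ be its local time at $0$, normalized so that $|B|-L$ is a martingale. For $s,b>0$ and $y\in\R$, define
\begin{equation}\label{Wdef}
W_{s}(y,b)=\int_{0}^{\infty}1_{\{L_{t}\leq s\}}\cdot\#\{k\in\Z\colon y\leq L_{t}+ks\leq y+b-2|B_{t}|\}\,dt.
\end{equation}
In words, we plant a Brownian forest on a circle of length $s$, and we measure the depth $b$ preimage tree of the point $y$. Finally, let
$$W_{s}=\inf_{y\in\R}W_{s}(y,1),\qquad\qquad\lambda(x)=\int_{0}^{\infty}\P(W_{s}>1/x)\,\frac{ds}{s},\qquad\forall\,x>0,$$
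and let $\lambda(0)=0$, $\lambda(\infty)=\infty$.

\begin{theorem}\label{main}
Let $\rho(n,r)$ be the maximum, over all bijections $R$ from mappings of $[n]$ to doubly rooted trees on $[n]$, of the proportion of $f$ such that $R(f)$ is $r$-similar to $f$. Suppose $r=r(n)$ satisfies $r/\sqrt{\log n}\to a\in[0,\infty]$. Then
$$\lim_{n\to\infty}\rho(n,r)=e^{-\lambda(ha^{2})}.$$
Moreover, there exist bijections $R$ such that, for a proportion $e^{-\lambda(ha^{2})}+o(1)$ of all mappings $f$, the tree $R(f)$ is $r$-similar to $f$ and
\begin{equation}\label{edits}
\#\{v\in[n]\colon R(f)(v)\neq f(v)\}\leq c(f)+(\log n)^{2/3}.
\end{equation}
The function $\lambda$ is finite, continuous and nondecreasing on $[0,\infty)$, and $\lambda(x)\sim x/2$ both as $x\to0$ and as $x\to\infty$.
\end{theorem}

Every connected mapping differs from $f$ in at least $c(f)-1$ places, and $c(f)\sim\frac12\log n$ for most $f$. So, \eqref{edits} is asymptotically optimal. Our bijections come from a matching argument and are not given by an explicit formula.

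\subsection{The Main Application}

The \textbf{census} $\mathcal{N}_{r}(f)$ is the multiset $\{t_{r}(f,v)\colon v\in[n]\}$. It determines, for example, the number of fringe subtrees of each shape of height less than $r$, and the sizes of the images of $f,f^{2},\ldots,f^{r}$.

\begin{cor}[\textbf{Transfer in Total Variation}]\label{tv}
Let $F$ be a uniformly random mapping of $[n]$ and let $G$ be a uniformly random doubly rooted tree on $[n]$. If $r/\sqrt{\log n}\to a\in[0,\infty]$, then
$$\lim_{n\to\infty}\dTV\big(\mathcal{N}_{r}(F),\mathcal{N}_{r}(G)\big)=1-e^{-\lambda(ha^{2})}.$$
In particular, this distance tends to $0$ if and only if $r=o(\sqrt{\log n})$.
\end{cor}

Below the threshold, any distributional limit theorem for a function of the census therefore passes from $F$ to $G$. No Lipschitz condition or lower bound on the fluctuations is required.

\begin{remark}
Deleting the edge from $x_{2}$ to $x_{1}$ affects the depth $r$ trees of at most $r$ vertices. So, if $r=o(\sqrt{\log n})$, then $F$ can be coupled with an ordinary uniformly random rooted tree so that, with probability tending to $1$, all but $r$ vertices have the same depth $r$ tree in both.
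\end{remark}

\subsection{Organization}

\begin{itemize}
\item Section \ref{secbij} constructs the bijections, in Proposition \ref{matching}.
\item Section \ref{secrare} identifies and counts the cycles that cannot be removed.
\item Section \ref{secproof} proves Theorem \ref{main} and Corollary \ref{tv}.
\item Section \ref{secfacts} states the published results that we use.
\item The Appendix, Section \ref{secapp}, shows that $W_{s}$ has no atoms and finds the asymptotics of $\lambda$. It does not depend on Sections \ref{secbij}--\ref{secproof}.
\end{itemize}

\section{Depth-Preserving Bijections}\label{secbij}

In this section and the next, we assume $0<a<\infty$, we take $n$ large, and we set
$$d=r-1,\qquad M=\lceil\exp((\log n)^{2/3})\rceil.$$
Then $e^{d}=M^{o(1)}$ and $M=n^{o(1)}$. Throughout, $F$ is a uniformly random mapping of $[n]$, ``with high probability'' means with probability $1-o(1)$, and $(x)_{k}=x(x-1)\cdots(x-k+1)$.

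\subsection{Types and Markers}

\begin{definition}[\textbf{Types}]
The \textbf{type} of $v$ is $t_{d}(f,v)$. Let $N(v)$ be the number of vertices with the same type as $v$. We call $v$ \textbf{popular} if $N(v)\geq M^{10}$, and a \textbf{marker} if its type is a path of length $d$ rooted at one end. A cycle is \textbf{short} if its length is at most $M$, and \textbf{long} otherwise. We write $K(f)$ for the number of cyclic vertices, $m(f)$ for the number of cyclic markers, and $Y(f)$ for the number of short cycles containing no marker.
\end{definition}

\begin{lemma}[\textbf{Exchange Lemma}]\label{exchange}
Let $\pi$ be a permutation of $[n]$ such that $\pi(v)$ and $v$ have the same type in $f$, for all $v$. Then $f\circ\pi$ is $r$-similar to $f$. In particular, every vertex keeps its type.
\end{lemma}
\begin{proof}
Let $g=f\circ\pi$. Suppose $j\leq d$ and $t_{j}(g,\cdot)=t_{j}(f,\cdot)$, as is true for $j=0$. The branches of $t_{j+1}(g,v)$ are $t_{j}(f,\pi^{-1}(u))$ for $u\in f^{-1}(v)$. Since $j\leq d$, these equal $t_{j}(f,u)$. So $t_{j+1}(g,\cdot)=t_{j+1}(f,\cdot)$, and induction completes the proof.
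\end{proof}

Let $\bT$ be a Galton-Watson tree with Poisson$(1)$ offspring. Let $\bC_{\ell}$ be the connected mapping formed from a directed cycle of length $\ell$ by rooting an independent copy of $\bT$ at each of its vertices. The \textbf{Poisson model} consists of a Poisson$(1/\ell)$ number of copies of $\bC_{\ell}$ for each $\ell\leq M$, with all choices independent.

\begin{lemma}[\textbf{Short Cycles}]\label{poisson}
Up to isomorphism, the union of the components of $F$ with short cycles is within total variation distance $o(1)$ of the Poisson model. With high probability it has at most $M^{4}$ vertices.
\end{lemma}
\begin{proof}
We have $\P(\bT\cong\sigma)=e^{-|\sigma|}/|\Aut\sigma|$. Counting rotations, a connected mapping $H$ with a short cycle therefore occurs in the Poisson model with intensity $e^{-|H|}/|\Aut H|$. So, Theorem \ref{ast} applies to the components with at most $n^{3/4}$ vertices, and it remains to exclude larger ones.

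The orbit of a given vertex under $F$ has $j$ points and ends in a cycle of a given length with probability at most $n^{-1}e^{-j(j-1)/(2n)}$. Summing, an expected $O(M\sqrt n)$ vertices lie in components with short cycles, and this is $o(n^{3/4})$. In the Poisson model, Lemma \ref{gw}(i) shows that the expected number of components with more than $M^{3}$ vertices is $O(M^{-1/2})$. Also, there are at most $M$ components with high probability.
\end{proof}

\begin{lemma}[\textbf{Cycles without Markers}]\label{moments}
For all $1\leq k\leq M$, we have $\E\,(Y(F))_{k}\leq2d^{k}$.
\end{lemma}
\begin{proof}
Call a cyclic vertex bare if it has no noncyclic preimage. A cyclic vertex is a marker exactly when it and its $d-1$ cyclic predecessors are bare. Let $q_{\ell}$ be the probability that the cycle of $\bC_{\ell}$ has no marker. Such a cycle splits into $j\geq1$ blocks, each consisting of one vertex that is not bare and fewer than $d$ bare vertices. The total weight of one block is $(1-e^{-1})\sum_{i<d}e^{-i}=1-e^{-d}$. A fraction $j/\ell$ of the rotations of the cycle begin at the start of a block. Therefore
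\begin{equation}\label{qsum}
\sum_{\ell\geq1}\frac{q_{\ell}}{\ell}=\sum_{j\geq1}\frac{(1-e^{-d})^{j}}{j}=d.
\end{equation}

The expected number of ordered $k$-tuples of distinct cycles of $F$ with lengths $\ell_{1},\ldots,\ell_{k}\leq M$ is at most $1/(\ell_{1}\cdots\ell_{k})$. Condition on the presence of such a tuple, and let $\ell=\sum_{i}\ell_{i}\leq M^{2}$. Its vertices have $j_{1},\ldots,j_{\ell}$ further preimages, with sum $j$, with probability
$$\frac{(n-\ell)_{j}}{n^{j}\prod_{i}j_{i}!}\Big(1-\frac{\ell}{n}\Big)^{n-\ell-j}\leq\frac{(1-\ell/n)^{n-\ell}}{\prod_{i}j_{i}!}\leq e^{\ell^{2}/n}\prod_{i=1}^{\ell}\frac{e^{-1}}{j_{i}!}.$$
So, the tuple has no marker with probability at most $2q_{\ell_{1}}\cdots q_{\ell_{k}}$. Now sum using \eqref{qsum}.
\end{proof}

\begin{lemma}[\textbf{Typical Mappings}]\label{typical}
With high probability, $f=F$ has the following properties.
\begin{itemize}
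\item[(i)] $c(f)\leq\log n$ and $Y(f)\leq(\log n)^{2/3}$.
\item[(ii)] At most $M^{4}$ vertices lie in components with short cycles.
\item[(iii)] Every long cycle contains a marker, and
$$m(f)\leq(1+2/\log n)\,e^{-d}\,(K(f)-M\log n).$$
\end{itemize}
\end{lemma}
\begin{proof}
Items (i) and (ii) follow from Lemmas \ref{maps}, \ref{moments} and \ref{poisson}. For (iii), condition on the cycles of $F$. By Lemma \ref{maps}, we may assume that $n^{0.4}\leq K\leq n^{0.6}$ and $c(F)\leq\log n$. The other edges form a uniformly random forest with $K$ given roots, and there are $Kn^{n-K-1}$ such forests. So, $j\leq2d$ given cyclic vertices are all bare with probability
$$(1-j/K)(1-j/n)^{n-K-1}=e^{-j}(1+O(n^{-1/3})).$$
The number of markers on a cycle of length $\ell>M$ then has mean $\ell e^{-d}(1+O(n^{-1/3}))$ and variance $O(d\ell+n^{-1/3}\ell^{2}e^{-2d})$. By Chebyshev's inequality, it differs from $\ell e^{-d}$ by more than $\ell e^{-d}/\log n$ with probability $o(1/\log n)$. Take a union bound over the long cycles. The short cycles carry at most $M\log n=o(e^{-d}K/\log n)$ markers, so (iii) follows.
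\end{proof}

\subsection{Segments}

We will remove each cycle without a marker by splicing it into an edge of another component. To see that the results are evenly spread, we count the ways of undoing these splices.

\begin{definition}[\textbf{Segment}]
A \textbf{segment} of a mapping $g$ is a sequence $S=(u,g(u),\ldots,g^{\ell}(u))$ of distinct vertices, with $1\leq\ell\leq M$, such that $S$ contains no marker, and $u$ and $g^{\ell}(u)$ are popular vertices of the same type. Its weight is
$$w(S)=\frac{1}{N(u)\cdot\#\{1\leq i\leq\ell\colon g^{i}(u)\text{ is popular}\}}.$$
Let $X(g)=\sum_{S}w(S)$. Let $e_{k}(g)$ be the sum of $w(S_{1})\cdots w(S_{k})$ over all sets of $k$ pairwise vertex-disjoint segments, with $e_{0}(g)=1$.
\end{definition}

\begin{lemma}[\textbf{Total Weight of Segments}]\label{segments}
$$\P\big(X(F)>d+2M^{-1/2}\big)\leq e^{-(\log n)^{3}}.$$
\end{lemma}
\begin{proof}
Let $S_{1},\ldots,S_{k}$ be disjoint segments of $g$, where $S_{i}$ runs from $u_{i}$ to $v_{i}$. Let $f=g\circ(u_{1}\,v_{1})\cdots(u_{k}\,v_{k})$. By Lemma \ref{exchange}, all types are unchanged. So, each $S_{i}\setminus\{u_{i}\}$ is a short cycle of $f$ with no marker. The mapping $f$ and the pairs $(u_{i},v_{i})$ determine $g$ and the segments. For a given cycle of $f$, the weights of the possible pairs $(u_{i},v_{i})$ sum to at most $1$. Summing over $g$ gives $\E e_{k}(F)\leq\E\binom{Y(F)}{k}$. By Lemma \ref{moments},
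\begin{equation}\label{ek}
M!\,\E e_{M}(F)\leq2d^{M}.
\end{equation}

We now control overlaps. Let $\beta_{z}$ be the number of vertices whose orbit under $F$ reaches $z$ in at most $M$ steps. Choose $M$ independent uniform vertices, and reveal the first $M$ steps of their orbits, one orbit at a time. To reach $z$, an orbit must hit the set formed by $z$ and the earlier orbits, which has at most $M^{2}$ points. Until it does so, each step is either uniformly distributed or repeats an earlier step of the same orbit. So, the conditional probability of reaching $z$ is at most $2M^{3}/n$. Therefore $\E\beta_{z}^{M}\leq(2M^{3})^{M}$, and
\begin{equation}\label{beta}
\P(\max_{z}\beta_{z}>M^{4})\leq n(2/M)^{M}.
\end{equation}

Suppose $\max_{z}\beta_{z}\leq M^{4}$. A segment is determined by its first vertex and its length, so any segment meets at most $(M+1)M^{5}$ segments. Each has weight at most $M^{-10}$, so their total weight is at most $M^{-3}$. Choosing disjoint segments one at a time, we get
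$$M!\,e_{M}(F)\geq\max(X(F)-M^{-2},0)^{M}.$$
By \eqref{ek}, \eqref{beta} and Markov's inequality, the probability in the lemma is at most
$$n(2/M)^{M}+2\Big(\frac{d}{d+M^{-1/2}}\Big)^{M}\leq n(2/M)^{M}+2e^{-\sqrt{M}/(2d)}\leq e^{-(\log n)^{3}}.$$
\end{proof}

\subsection{The Bijection}

We call $f$ \textbf{admissible} if it has the three properties in Lemma \ref{typical} and every short cycle of $f$ contains a popular vertex.

\begin{prop}[\textbf{Bijection for Admissible Mappings}]\label{matching}
There exists a bijection $R$ from mappings to doubly rooted trees such that, for all but $o(n^{n})$ admissible $f$, the tree $R(f)$ is $r$-similar to $f$ and satisfies \eqref{edits}.
\end{prop}
\begin{proof}
Put a unit mass on each admissible mapping. We move almost all of this mass to doubly rooted trees, in such a way that no tree receives more than $1+o(1)$.

\textbf{Cycles without markers}. Let $f$ be admissible. Its cycles without markers are all short. Independently for each such cycle $C$, choose a uniformly random popular vertex $v_{C}\in C$, and then a uniformly random vertex $u_{C}$ of the same type. Discard the outcome if two of the $u_{C}$ coincide, or if one of them lies in a component with a short cycle. This has probability at most $(\log n)(M^{4}+\log n)M^{-10}=o(1)$. Otherwise, move the mass of the outcome to
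$$g=f\circ\prod_{C}(u_{C}\,v_{C}).$$
That is, we open $C$ after $v_{C}$ and insert it into the edge from $u_{C}$ to $f(u_{C})$. By Lemma \ref{exchange}, $g$ is $r$-similar to $f$. The cycles of $g$ are the cycles of $f$ that contain markers, possibly with some edges subdivided. So, every cycle of $g$ contains a marker, $c(g)=c(f)-Y(f)$, $m(g)=m(f)$, and $K(g)\geq K(f)-M\log n$. In particular,
\begin{equation}\label{ratio}
m(g)/K(g)\leq(1+2/\log n)e^{-d}.
\end{equation}

The vertex $u_{C}$ followed by the vertices of $C$ is a segment of $g$. These segments are disjoint, and the product of their weights is the probability of the choices made. Together with $g$, they determine $f$ and those choices. So, the mass arriving at $g$ is at most
\begin{equation}\label{load}
\sum_{k\leq\log n}e_{k}(g)\leq\sum_{k\leq\log n}\frac{X(g)^{k}}{k!}\leq\min\big(e^{X(g)},\,e^{2(\log n)^{2}}\big),
\end{equation}
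where we used $X(g)\leq nM$. Discard the mass at every $g$ with $X(g)>d+2M^{-1/2}$. By Lemma \ref{segments} and the second bound in \eqref{load}, we lose $o(n^{n})$. By the first bound, each remaining $g$ has mass at most $(1+o(1))e^{d}$.

\textbf{Cycles with markers}. We now apply the R\'enyi-Joyal construction to the markers alone. Let $Z$ be the set of cyclic markers of $g$, and let $\gamma$ be the permutation of $Z$ that sends each marker to the next one on its cycle. For any permutation $\pi$ of $Z$, the mapping $g\circ\pi$ is $r$-similar to $g$ by Lemma \ref{exchange}. It has the same cyclic vertices and the same set $Z$, and $\gamma$ is replaced by $\gamma\circ\pi$.

Write each cycle of $\gamma$ with its least element first, list the cycles in decreasing order of these elements, and erase the parentheses. This is a bijection from permutations of $Z$ to linear orders of $Z$, inverted by cutting before each left-to-right minimum. Read the linear order as a single cycle $\gamma'$, and let $g'=g\circ\gamma^{-1}\circ\gamma'$. Then $g'$ is connected, and it differs from $g$ in at most $c(g)$ places. Also, $g'$ arises from exactly $|Z|=m(g)$ mappings, one for each rotation of the linear order.

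Divide the mass of $g$ equally among the $K(g)$ doubly rooted trees whose mapping is $g'$. By \eqref{ratio}, each tree receives a total mass of at most
$$(1+o(1))e^{d}\cdot m(g)/K(g)\leq1+o(1).$$

\textbf{Matching}. Join a mapping to a doubly rooted tree if some mass went from the former to the latter. Joined pairs are $r$-similar, and they differ in at most $2Y(f)+c(g)=c(f)+Y(f)$ places, which gives \eqref{edits}. If there are $A$ admissible mappings, the edges of this bipartite graph carry a mass of $A-o(n^{n})$, with at most $1+o(1)$ at any vertex. So, every vertex cover has size at least $A-o(n^{n})$. By K\"onig's theorem, there is a matching of this size. Both sides of the graph have $n^{n}$ elements, so the matching extends to a bijection.
\end{proof}

\section{Rare Cycles}\label{secrare}

Let $\tau$ be a rooted tree of height at most $d$, and let $i(\tau)$ be its number of vertices in levels $0,\ldots,d-1$. By Poisson splitting and induction on $d$, the probability that $\bT$ cut at depth $d$ is isomorphic to $\tau$ equals
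\begin{equation}\label{pdef}
p(\tau)=e^{-i(\tau)}/|\Aut\tau|.
\end{equation}
For a vertex $v$ and a cycle $C$ of a mapping, write $t(v)$ for the type of $v$, and define
$$I(v)=-\log p(t(v)),\qquad I_{*}(C)=\min_{v\in C}I(v).$$
We also write $I_{*}(\bC_{\ell})$ for the value of $I_{*}$ on the cycle of $\bC_{\ell}$. We first find the distribution of $I_{*}$. We then show that its critical value is $\log n$.

\subsection{Counting Rare Cycles}

\begin{lemma}[\textbf{Information and Size}]\label{info}
Fix $\epsilon>0$. If $\ell\geq\epsilon d$ and $v$ is a cyclic vertex of $\bC_{\ell}$, then
$$\big\|\,I(v)-h|t(v)|\,\big\|_{4}=O_{\epsilon}(d^{3/2}).$$
\end{lemma}
\begin{proof}
As in \cite{ISZ,OW}, we write $\log|\Aut|$ as a sum over vertices. For a vertex $z$ and $j\geq1$, let $\phi_{j}(z)=1+\sum_{\sigma}\log(n_{\sigma}!)$, where $n_{\sigma}$ is the number of preimages of $z$ whose depth $j-1$ tree is $\sigma$. Let $\phi_{0}=0$. Writing $f$ for $\bC_{\ell}$, \eqref{pdef} gives
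\begin{equation}\label{Isum}
I(v)-h|t(v)|=\sum_{j=0}^{d}\ \sum_{z\in f^{-j}(v)}(\phi_{d-j}(z)-h).
\end{equation}
If $z$ has in-degree $k$, then $0\leq\phi_{j}(z)\leq1+\log k!$. So, the $d+1$ terms with $z$ cyclic contribute $O(d)$ in $L^{4}$.

Let $h_{j}$ be the mean of $\phi_{j}$ at the root of $\bT$. If we use whole branches in place of their first $j-1$ generations, the mean is $h$, by \eqref{hdef}. The two quantities agree unless some branch has height at least $j$. Given that there are $k$ branches, this has probability $O(k/j)$ by Lemma \ref{gw}(ii). Therefore $|h_{j}-h|=O(1/(j+1))$.

Let $v=v_{0},v_{1},\ldots,v_{d}$ be the successive cyclic predecessors of $v$. Split $\{0,\ldots,d\}$ into $O_{\epsilon}(1)$ intervals of at most $\ell$ indices, so that the $v_{i}$ in one interval are distinct. Fix an interval $J$ and a level $j$. The corresponding noncyclic $z$ in \eqref{Isum} make up generation $j-i$ of the copy of $\bT$ at $v_{i}$, for $i\in J$ with $i<j$. Their number $Q$ is a sum of at most $d$ independent nonnegative variables with $k$th moments $O(d^{k-1})$, so $\|Q\|_{4}=O(d)$. Given $Q$, their subtrees are independent copies of $\bT$. Centering at $h_{d-j}$, their contribution to \eqref{Isum} has $L^{4}$ norm at most
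$$O\big((\E Q^{2})^{1/4}\big)+|h_{d-j}-h|\,\|Q\|_{4}=O\Big(\sqrt d+\frac{d}{d-j+1}\Big).$$
Now sum over $j$ and $J$.
\end{proof}

\begin{lemma}[\textbf{Scaling Limit}]\label{scaling}
If $\ell/d\to s\in(0,\infty)$, then $I_{*}(\bC_{\ell})/d^{2}$ converges in distribution to $hW_{s}$.
\end{lemma}
\begin{proof}
By Lemma \ref{info} and a union bound, with high probability $|I(v)-h|t(v)||\leq d^{1.9}$ for all cyclic $v$. So, it suffices to show that $d^{-2}\min_{v}|t(v)|\to W_{s}$, where the minimum is over cyclic $v$.

Number the cyclic vertices $1,\ldots,\ell$ so that $i+1$ maps to $i$, modulo $\ell$. A vertex at height $j$ in the tree rooted at $i$ occurs in $t(v)$ once for each $k\in\Z$ with
$$v\leq i+k\ell\leq v+d-j.$$
This is the discrete form of \eqref{Wdef}. By Skorokhod's theorem, we may assume that the convergence in Lemma \ref{gw}(iii) holds almost surely. Only boundedly many $k$ are relevant, and $\{t\colon L_{t}=s\}$ almost surely has measure zero. So, for every $0<\eta<1$ and all large $d$,
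$$\inf_{y}W_{s}(y,1-\eta)-\eta\leq d^{-2}\min_{v}|t(v)|\leq\inf_{y}W_{s}(y,1+\eta)+\eta.$$

Let $\nu$ be the sum over $k\in\Z$ of the images of Lebesgue measure on $\{t\colon L_{t}\leq s\}$ under $t\mapsto L_{t}+2|B_{t}|+ks$. This measure is periodic and locally finite. It has no atoms, since $L$ is constant on each excursion and the level sets of $|B|$ have measure zero. Hence
$$\sup_{y}\big(W_{s}(y,1+\eta)-W_{s}(y,1-\eta)\big)\leq\sup_{y}\nu([y-\eta,y+\eta])\to0\qquad\text{as }\eta\to0.$$
\end{proof}

\begin{lemma}[\textbf{Number of Rare Cycles}]\label{count}
Fix $\theta>0$. There exist $\kappa,\kappa'>0$ such that, for all large $d$ and all $\ell\geq1$,
\begin{equation}\label{dom}
\P(I_{*}(\bC_{\ell})>\theta d^{2})\leq\kappa'\min\big(\sqrt{\ell/d},\,e^{-\kappa\ell/d}\big).
\end{equation}
The number of short cycles $C$ of $F$ with $I_{*}(C)>\theta d^{2}$ converges in distribution to a Poisson random variable with mean $\lambda(h/\theta)$. Also, $\lambda$ is finite and continuous on $(0,\infty)$.
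\end{lemma}
\begin{proof}
Suppose $\ell\leq d$. Explore the $\ell$ copies of $\bT$ one vertex at a time. Let $\xi_{1},\xi_{2},\ldots$ be the numbers of children, and let $S_{\ell}$ be the total size, which is a stopping time. A vertex occurs at most $2d/\ell$ times in the first $d$ levels of $t(v)$. So,
$$I(v)\leq\frac{2d}{\ell}\sum_{i\leq S_{\ell}}\omega_{i},\qquad\text{where }\omega_{i}=1+\log((\xi_{i}+1)!).$$
Let $y=\theta d\ell/2$. By Wald's identity and Lemma \ref{gw}(i),
$$\P(I(v)>\theta d^{2})\leq\P(S_{\ell}>y)+\frac{\E\omega_{1}\cdot\E\min(S_{\ell},y)}{y}=O(\ell/\sqrt y)=O_{\theta}(\sqrt{\ell/d}).$$

Suppose $\ell>d$. There are $\lfloor\ell/(d+1)\rfloor$ cyclic vertices whose types depend on disjoint sets of $d+1$ copies of $\bT$. The size of each type is at most the total size of those copies. By Lemmas \ref{gw}(i) and \ref{info}, each of these vertices has $I(v)\leq\theta d^{2}$ with probability bounded away from $0$. By independence, \eqref{dom} follows.

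In the Poisson model, the number of cycles in question is Poisson with mean
$$\sum_{\ell\leq M}\frac{1}{\ell}\,\P(I_{*}(\bC_{\ell})>\theta d^{2})=\int_{0}^{M/d}\frac{d}{\lceil sd\rceil}\,\P(I_{*}(\bC_{\lceil sd\rceil})>\theta d^{2})\,ds.$$
By Lemmas \ref{scaling} and \ref{atoms}, the integrand tends to $s^{-1}\P(hW_{s}>\theta)$. By \eqref{dom} and dominated convergence, the integral tends to $\lambda(h/\theta)<\infty$. Lemma \ref{poisson} transfers this to $F$. Finally, \eqref{dom} passes to the limit, so continuity of $\lambda$ follows from Lemma \ref{atoms} and dominated convergence.
\end{proof}

\subsection{Popular Types and Isolated Cycles}

Fix $0<\delta<1/2$.

\begin{lemma}[\textbf{Likely Types are Popular}]\label{popular}
With high probability, every vertex $v$ of $F$ with $I(v)\leq(1-\delta)\log n$ is popular.
\end{lemma}
\begin{proof}
There are at most $n$ trees $\tau$ with $p(\tau)\geq n^{-1+\delta}$. Fix one. By \eqref{pdef}, $i(\tau)\leq\log n$. A vertex at level $d-1$ with $k$ children contributes a factor $k!$ to $|\Aut\tau|\leq n$. So, $|\tau|=O((\log n)^{2})$.

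To query a vertex $z$ means to reveal $F^{-1}(z)$. A vertex is seen once it has been queried or has appeared in an answer. Given the answers so far, the unrevealed values of $F$ are independent and uniform on the unqueried vertices. A trial picks an unseen vertex and explores its type in breadth-first order. It fails if it needs more than $i(\tau)$ queries or if an answer contains a vertex already seen. Otherwise, it succeeds if the type is $\tau$.

Suppose that a trial begins with $j\leq n^{1-\delta/3}$ vertices seen and $q\leq j$ queried. Summing over the labellings of $\tau$ by unseen vertices, its conditional probability of success is at least
$$\frac{(n-j-1)_{|\tau|-1}}{|\Aut\tau|\,(n-q)^{|\tau|-1}}\Big(1-\frac{i(\tau)}{n-q}\Big)^{n}\geq\frac{p(\tau)}{2}.$$
Run $\lceil n^{1-\delta/2}\rceil$ trials. If all in-degrees of $F$ are at most $\log n$, then fewer than $n^{1-\delta/3}$ vertices are ever seen. By comparison with a binomial variable of mean at least $n^{\delta/2}/2$, the probability that this degree bound holds and fewer than $M^{10}$ trials succeed is at most $\exp(-n^{\delta/2}/16)$. A union bound over $\tau$ and Lemma \ref{maps} complete the proof.
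\end{proof}

We call a cycle $C$ \textbf{isolated} if no vertex outside $C$ has the same type as a vertex of $C$.

\begin{lemma}[\textbf{Rare Cycles are Isolated}]\label{isolated}
With high probability, every short cycle $C$ of $F$ with $I_{*}(C)\geq(1+\delta)\log n$ is isolated.
\end{lemma}
\begin{proof}
Fix $0<\epsilon<1$. By \eqref{dom} and Lemma \ref{poisson}, with probability $1-O(\sqrt\epsilon)-o(1)$, every such cycle has length in $[\epsilon d,d/\epsilon]$ and lies in a component with at most $M^{4}$ vertices. Since $\epsilon$ is arbitrary, it suffices to treat these cycles. We exclude pairs $v\in C$, $u\notin C$ of equal type in three cases.

\textbf{Case 1}. The vertex $u$ lies in another component, and not on a cycle of length at most $d$. Then no vertex occurs twice in $t(u)$. Condition on a given connected mapping on a given vertex set being the component of $C$. The rest of $F$ is a uniformly random mapping on $n'\geq n-M^{4}$ points. Let $\tau=t(v)$, so that $|\tau|\leq(d+1)M^{4}=o(\sqrt n)$. The expected number of such $u$ with type $\tau$ is at most
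$$\frac{(n')_{|\tau|}}{|\Aut\tau|\,(n')^{|\tau|-1}}\Big(1-\frac{i(\tau)}{n'}\Big)^{n'-|\tau|}\leq2np(\tau)\leq2n^{-\delta}.$$
The expected number of vertices on short cycles is at most $M$. So, the expected number of pairs in this case is at most $2Mn^{-\delta}=o(1)$.

The other two cases involve only components with short cycles, so we may work in the Poisson model. Let $k=\lceil\epsilon d\rceil$, and let $D_{0},\ldots,D_{k-1}$ be the in-degrees of $v$ and of its first $k-1$ cyclic predecessors. The variables $D_{i}-1$ are independent Poisson$(1)$, so each $D_{i}$ takes any given value with probability at most $1/e$. If $t(u)=t(v)$, there is a chain of successive preimages $u=u_{0},u_{1},\ldots,u_{k-1}$ with in-degrees $D_{0},\ldots,D_{k-1}$.

\textbf{Case 2}. The vertex $u$ lies on another cycle of length at most $d$. Its component is independent of the $D_{i}$, and the expected number of chains of $k$ vertices starting at $u$ is $k$. So, the expected number of pairs is at most $d\cdot(d/\epsilon)\cdot ke^{-k}=o(1)$.

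\textbf{Case 3}. The vertex $u$ is a noncyclic vertex in the component of $C$. By Lemma \ref{gw}(ii), with high probability all trees attached to cycles of length at most $d/\epsilon$ have height at most $d^{2}$. So, we need only count $u$ up to this height. Given the in-degrees on $C$, the noncyclic vertices form independent copies of $\bT$, and the expected number of copies is $|C|$. In one copy, the expected number of chains with the required in-degrees that start in a given generation is at most
$$\prod_{i=0}^{k-1}D_{i}\cdot\frac{e^{-1}}{D_{i}!}\leq e^{-k}.$$
So, the expected number of pairs is at most $(d/\epsilon)^{2}d^{2}e^{-k}=o(1)$.
\end{proof}

\section{From Mappings to Trees}\label{secproof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{tv}]
The function $\lambda$ is nondecreasing by definition, and its other properties are in Lemmas \ref{count} and \ref{asym}. Define $\rho'(n,r)$ like $\rho(n,r)$, but counting only those $f$ that also satisfy \eqref{edits}. A bijection gives a coupling of $F$ and $G$, so
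\begin{equation}\label{chain}
\rho'(n,r)\leq\rho(n,r)\leq1-\dTV(\mathcal{N}_{r}(F),\mathcal{N}_{r}(G)).
\end{equation}
First let $0<a<\infty$. Fix $0<\delta<1/2$ and let $\theta_{\pm}=(1\pm2\delta)/a^{2}$. For large $n$, we have $\theta_{-}d^{2}\leq(1-\delta)\log n$ and $\theta_{+}d^{2}\geq(1+\delta)\log n$.

\textbf{Lower bound}. By Lemma \ref{count}, with probability $e^{-\lambda(h/\theta_{-})}+o(1)$, every short cycle of $F$ has $I_{*}\leq\theta_{-}d^{2}$. By Lemmas \ref{typical} and \ref{popular}, $F$ is then admissible, apart from an event of probability $o(1)$. Proposition \ref{matching} gives
$$\liminf_{n\to\infty}\rho'(n,r)\geq e^{-\lambda(h/\theta_{-})}.$$

\textbf{Upper bound}. Suppose $f$ has an isolated short cycle $C$, and $g$ is $r$-similar to $f$. In both mappings, $C$ is exactly the set of vertices whose type lies in $\{t(v)\colon v\in C\}$. Since $r=d+1$, the tree $t_{r}(f,z)=t_{r}(g,z)$ determines the types of the preimages of $z$. A vertex $z\notin C$ has no $f$-preimage in $C$, so it has no $g$-preimage in $C$. That is, $g(C)\subseteq C$, and $g$ has a short cycle. After relabelling, the same conclusion holds for any $g$ with the same census as $f$.

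Let $\mathcal{A}$ be the set of censuses of mappings with an isolated short cycle. By Joyal's bijection, the length of the cycle of $G$ is distributed as $K(F)$. So, $\P(\mathcal{N}_{r}(G)\in\mathcal{A})\leq\P(K(F)\leq M)=o(1)$. By Lemmas \ref{count} and \ref{isolated}, $\P(\mathcal{N}_{r}(F)\in\mathcal{A})\geq1-e^{-\lambda(h/\theta_{+})}-o(1)$. Therefore
$$\limsup_{n\to\infty}\big(1-\dTV(\mathcal{N}_{r}(F),\mathcal{N}_{r}(G))\big)\leq e^{-\lambda(h/\theta_{+})}.$$

Let $\delta\to0$. Since $\lambda$ is continuous, all three terms of \eqref{chain} tend to $e^{-\lambda(ha^{2})}$. These terms are nonincreasing in $r$, so the cases $a=0$ and $a=\infty$ follow from Lemma \ref{asym}. The same lemma shows that $\lambda(x)>0$ for all $x>0$. Passing to subsequences then gives the last assertion of Corollary \ref{tv}.
\end{proof}

\section{Standard Results}\label{secfacts}

\begin{lemma}[\textbf{Critical Poisson Trees}, {\cite{kolchin}, \cite[Section 1]{legall}}]\label{gw}
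\hfill
\begin{itemize}
\item[(i)] $\P(|\bT|>y)=O(y^{-1/2})$. Hence the total size $S_{\ell}$ of $\ell$ independent copies of $\bT$ satisfies $\E\min(S_{\ell},y)=O(\ell\sqrt y)$. Also, $S_{\ell}/\ell^{2}$ converges in distribution to $B_{1}^{-2}$.
\item[(ii)] For $j\geq1$, generation $j$ of $\bT$ is nonempty with probability $O(1/j)$. Its size has mean $1$ and $k$th moment $O_{k}(j^{k-1})$.
\item[(iii)] List the vertices of a sequence of independent copies of $\bT$ in depth-first order. Let $H_{i}$ be the height of the $i$th vertex and let $\Lambda_{i}$ be the index of its tree. As $d\to\infty$, the process $d^{-1}(\Lambda_{\lfloor d^{2}t\rfloor},H_{\lfloor d^{2}t\rfloor})_{t\geq0}$ converges in distribution to $(L_{t},2|B_{t}|)_{t\geq0}$, uniformly on compact sets.
\end{itemize}
\end{lemma}

\begin{lemma}[\textbf{Random Mappings}, {\cite{kolchin}}]\label{maps}
As $n\to\infty$, $K(F)/\sqrt n$ converges in distribution to the law with density $xe^{-x^{2}/2}$ on $(0,\infty)$, and $c(F)/\log n\to1/2$ in probability. With high probability, all in-degrees of $F$ are at most $\log n$.
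\end{lemma}

\begin{theorem}[\textbf{Small Components}, {\cite{AST}}]\label{ast}
Let $\mu_{j}$ be the number of connected mappings of $[j]$, and let $b=o(n)$. The numbers of components of $F$ of sizes $j=1,\ldots,b$ are jointly within total variation distance $o(1)$ of independent Poisson variables with means $\mu_{j}e^{-j}/j!$.
\end{theorem}

Given their vertex sets, the components of $F$ are independent and uniform. So, Theorem \ref{ast} also applies to the counts of isomorphism classes $H$ with $|H|\leq b$, with means $e^{-|H|}/|\Aut H|$.

\begin{theorem}[\textbf{Le Gall-Yor}, {\cite{LGY}}]\label{lgy}
The total occupation density of $|B|+L/2$ is a squared Bessel process $U$ of dimension $4$ started at $0$.
\end{theorem}

This process satisfies $\E\exp(-z\int_{0}^{b}U_{y}\,dy)=\cosh(b\sqrt{2z})^{-2}$ \cite[Chapter XI]{RY}.

\begin{theorem}[\textbf{de Bruijn}, {\cite[Theorem 4.12.9]{BGT}}]\label{tauber}
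If $V\geq0$ and $-\log\E e^{-zV}\sim\sqrt{2z}$ as $z\to\infty$, then $-\log\P(V\leq1/x)\sim x/2$ as $x\to\infty$.
\end{theorem}

\begin{theorem}[\textbf{Sparre Andersen}, {\cite[Section XII.7]{feller}}]\label{sa}
For a real random walk $(\Sigma_{k})$ started at $0$,
$$\sum_{k\geq1}\frac1k\P(\Sigma_{k}>0)=-\log\P(\Sigma_{k}\leq0\ \ \forall\,k\geq1).$$
\end{theorem}

\section{Appendix: The Limit Function}\label{secapp}

The excursions of $|B|$, indexed by local time, form a Poisson process with intensity $ds\otimes\mathbf{n}$, where $\mathbf{n}$ is It\^o's measure \cite[Chapter XII]{RY}. The quantity $W_{s}(y,b)$ is a sum of nonnegative contributions from the excursions with index in $[0,s]$.

\begin{lemma}[\textbf{No Atoms}]\label{atoms}
For every $s>0$, the law of $W_{s}$ has no atoms.
\end{lemma}
\begin{proof}
Partition $[0,s]$ into finitely many intervals $J$ of length at most $1/4$. Let $\mathcal{E}_{\eta}$ be the set of excursions of height at most $1/4$ and duration at least $\eta$. Then $\mathbf{n}(\mathcal{E}_{\eta})$ is finite, and it tends to $\infty$ as $\eta\to0$. Add one independent point to each $J\times\mathcal{E}_{\eta}$, drawn from the normalized intensity. The total variation distance between a Poisson$(\mu)$ variable and the same variable plus one is $O(\mu^{-1/2})$. So, the law of the process changes by $o(1)$ as $\eta\to0$.

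Every interval $[y,y+1/2]$ contains some $J+ks$. So, the added points increase every $W_{s}(y,1)$, and hence $W_{s}$, by at least $\eta$. Therefore $\P(W_{s}\leq\theta)\leq\P(W_{s}\leq\theta-\eta)+o(1)$ for every $\theta$. Letting $\eta\to0$ gives $\P(W_{s}=\theta)=0$.
\end{proof}

\begin{lemma}[\textbf{Asymptotics of $\lambda$}]\label{asym}
We have $\lambda(x)\sim x/2$ as $x\to0$ and as $x\to\infty$.
\end{lemma}
\begin{proof}
Let
$$A_{s}=\int_{0}^{\infty}1_{\{L_{t}\leq s\}}\max(1-2|B_{t}|,0)\,dt.$$
This is a subordinator. When $L$ reaches $s$, the local time of $B$ at each level has mean $s$, so $\E A_{s}=s/2$. Integrating \eqref{Wdef} over one period gives $\int_{0}^{s}W_{s}(y,1)\,dy=A_{s}$. Hence
\begin{equation}\label{average}
W_{s}\leq A_{s}/s.
\end{equation}

\textbf{Small $x$}. Let $x<2$ and $\epsilon>0$. The maximal ergodic inequality gives
$$\P\Big(\sup_{k\geq1}\frac{A_{k\epsilon}}{k\epsilon}>\frac1x\Big)\leq\frac x2.$$
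By Theorem \ref{sa}, $\sum_{k}k^{-1}\P(A_{k\epsilon}>k\epsilon/x)\leq-\log(1-x/2)$. Letting $\epsilon\to0$, Fatou's lemma and \eqref{average} give
$$\lambda(x)\leq\int_{0}^{\infty}\P(A_{s}>s/x)\,\frac{ds}{s}\leq-\log(1-x/2).$$

For the lower bound, let $\zeta$ be the duration of an excursion and let $\alpha$ be its contribution to $A$. An interval of length $b$ contains at least $b/s-1$ points of any translate of $s\Z$. So, the excursion contributes at least $\alpha/s-\zeta$ to every $W_{s}(y,1)$. Substituting $s=xz$,
$$\frac{\lambda(x)}{x}\geq\int_{0}^{\infty}\frac{1-\exp\big(-xz\,\mathbf{n}(\alpha>z+xz\zeta)\big)}{xz}\,dz.$$
By Fatou's lemma, $\liminf_{x\to0}\lambda(x)/x\geq\int_{0}^{\infty}\mathbf{n}(\alpha>z)\,dz=\E A_{1}=1/2$.

\textbf{Large $x$}. Let $V$ be the Lebesgue measure of $\{t\colon L_{t}+2|B_{t}|\leq1\}$, and let $q(x)=\P(V\leq1/x)$. By Theorem \ref{lgy}, $\E e^{-zV}=\cosh(\sqrt{z/2})^{-2}$. So, $-\log q(x)\sim x/2$ by Theorem \ref{tauber}. When $b\leq1\leq s$, the variable $W_{s}(y,b)$ has the law of $b^{2}V$, and it depends only on the excursions with index in $[y,y+b]$ modulo $s$.

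For $s\geq1$, using $\lfloor s\rfloor$ disjoint unit intervals gives $\P(W_{s}>1/x)\leq(1-q(x))^{\lfloor s\rfloor}$. For $s\leq1$, note that $A_{s}$ is at most the time at which $L$ exceeds $s$, which has the law of $s^{2}B_{1}^{-2}$. So, \eqref{average} gives $\P(W_{s}>1/x)\leq\min(1,\sqrt{sx})$. For $x\geq1$ we conclude that
$$\lambda(x)\leq2+\log x+\sum_{k\geq1}\frac{(1-q(x))^{k}}{k}=2+\log x-\log q(x)=(1+o(1))\frac x2.$$

Finally, fix $0<\eta<1$. Modulo $s$, every unit interval contains one of $\lceil s/\eta\rceil$ fixed intervals of length $1-\eta$. So, for $s\geq1$,
$$\P(W_{s}\leq1/x)\leq\lceil s/\eta\rceil\,q((1-\eta)^{2}x).$$
As $x\to\infty$, this tends to $0$ uniformly over $1\leq s\leq\exp((1-\eta)^{3}x/2)$. Therefore $\lambda(x)\geq(1-o(1))(1-\eta)^{3}x/2$. Letting $\eta\to0$ completes the proof.
\end{proof}

\end{document}
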